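# A Fully Dynamic Context Tree Weighting Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The MC-AIXI agent repeatedly updates a Bayesian mixture of context trees, samples from it and rolls it back. Each such step visits a whole path of the tree, so the agent must either cap its context depth or slow down as it ages. This paper shows that neither is necessary. We give a deterministic data structure that maintains a mixture of Krichevsky–Trofimov estimators over the prunings of an arbitrary tree, under insertion and deletion of observations. For size $N$ and relative error $\varepsilon$, each operation takes worst-case time polynomial in $\log(N/\varepsilon)$, whatever the depth. As a consequence, the agent can sample exactly from its mixture of unbounded depth in expected polylogarithmic time per bit. Under the online matrix-vector conjecture, no such data structure exists for large alphabets.

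**Keywords.** Context Tree Weighting (CTW); Krichevsky–Trofimov (KT) estimator; Monte-Carlo Tree Search; dynamic trees; Bayesian mixtures.

## 1 Introduction

**The MC-AIXI Agent.** Veness, Ng, Hutter, Uther and Silver [17] approximate AIXI by combining a Monte-Carlo planner, ρUCT, with FAC-CTW, an action-conditional form of Context Tree Weighting [19]. In every simulation the planner samples a future from the mixture, lets the mixture learn from that future, and then removes what was learnt. With contexts of depth $D$, each bit costs $O(D)$ operations.

**The Cost of Depth.** Willems [18] showed how to take $D=\infty$ using a linear number of nodes. The authors of [17] consider this extension. They point out that generating a symbol would then take time linear in the history in the worst case, and suggest that the average case may be acceptable.

For an agent, the bad case arises naturally. A deterministic finite-memory policy in a deterministic finite-state environment produces an eventually periodic history. If the period is $T$ bits, then the context of bit $t$ branches away from those of bits $t-T,t-2T,\dots$ at different depths. Its path therefore has at least $t/T-O(1)$ nodes, even after path compression.

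**The Question.** Must Bayesian updating of a context tree take time proportional to its depth? There is a good reason to expect so. One observation changes the estimator at every node on its path, each by its own factor, and every one of these estimators enters the mixture.

We ask about the mixture itself. A different predictor with a similar loss bound would have a different posterior and would define a different agent.

**Results.** The answer is no.

1. For any tree with at most $N$ nodes and observations, we maintain the weighted probability of every node to relative error $\varepsilon$. Observations can be added and deleted in any order, and the prior and the tree can be edited. Each operation has worst-case cost $O(\log^4N\log^3(N/\varepsilon))$ (Theorem 1).
2. The same bound holds for CTW, Action-Conditional CTW and FAC-CTW at any depth $D\le\infty$ (Theorem 2). Exact sampling takes expected time $O(\log^7N)$ per bit (Corollary 1). For $D=\infty$, the best published worst-case bound we know for these tasks is linear in $N$ per bit.
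3. With estimators over $k$ symbols, the problem of Theorem 1 needs time $k^{1-o(1)}$ per operation, unless the online matrix-vector conjecture fails (Theorem 3).

**Approach.** Counts are monotone along a path, so nearby nodes react to new data in nearly the same way. The contribution of a stretch of the path, divided by the KT probability of the data below it, is therefore a slowly varying function of two counts. We store a Taylor polynomial of this function. The rates at which these polynomials go out of date form a telescoping sum, so only a few need replacing after each observation.

**Paper Organisation.** Section 2 defines the problem. Section 3 studies ratios of KT probabilities. Section 4 decomposes the tree, and Section 5 decides which polynomials to replace. Section 6 combines these parts and applies them to the agent. Section 7 treats large alphabets. Section 8 discusses related work and limitations.

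## 2 The Setting

**Notation.** A *count* is a pair $c=(c_0,c_1)\in\mathbb N^2$, recording $c_0$ zeros and $c_1$ ones. Counts are compared coordinatewise, and $|\cdot|$ on pairs is the maximum norm. The KT probability of a string with count $c$ is
$$P(c):=\frac{\prod_{i<c_0}(i+\frac12)\prod_{i<c_1}(i+\frac12)}{(c_0+c_1)!},$$
where indices start at $0$.

**Tree Mixtures.** We work with a general form of the CTW recursion.

**Definition 1.** A *weighted tree* is a rooted tree in which each node $v$ has weights $\alpha_v,\beta_v\ge0$ and a count $m(v)$ of the observations attached to it. Let $c(v)$ be the sum of $m(u)$ over the subtree rooted at $v$. The *value* of $v$ is
$$Q(v):=\alpha_vP(c(v))+\beta_v\prod_{u\text{ child of }v}Q(u).\tag{1}$$

Ordinary CTW has $\alpha_v=\beta_v=\frac12$ at internal nodes and $(\alpha_v,\beta_v)=(1,0)$ at leaves.

**Operations.** The tree starts as one node without observations. Nodes are specified by pointers. An *update* does one of the following:

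- adds or removes one observation at a node;
- changes the weights of a node;
- attaches a new leaf or subdivides an edge, using a node without observations, or reverses such a step.

A *query* at $v$ returns $\tilde Q$ with $|\tilde Q-Q(v)|\le\varepsilon Q(v)$.

**Model of Computation.** We are given $\varepsilon\in(0,\frac12]$ and a bound $N\ge2$ on the numbers of nodes and observations present at any time. The number of operations is unrestricted.

We use a RAM and count arithmetic operations on integers and floating-point numbers of $O(\log(N/\varepsilon))$ bits. Weights are given in this format. For $\varepsilon=N^{-O(1)}$, our bounds are ordinary word-RAM running times. All rounding errors are accounted for.

## 3 Local Expansions of KT Ratios

This section shows that a ratio of KT probabilities is well approximated by a short Taylor polynomial, on a region whose size we can state explicitly.

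**Ratios.** For counts $c$ and $d$, define
$$R_d(c):=\frac{P(c+d)}{P(c)}=\frac{\prod_{i<d_0}(c_0+i+\frac12)\prod_{i<d_1}(c_1+i+\frac12)}{\prod_{i<d_0+d_1}(c_0+c_1+i+1)}.\tag{2}$$
This is a rational function of $c$. Its sensitivity is measured by
$$\delta(c,d):=\sum_{i<d_0}\frac1{c_0+i+\frac12}+\sum_{i<d_1}\frac1{c_1+i+\frac12}+\sum_{i<d_0+d_1}\frac2{c_0+c_1+i+1}.$$
Put $\Phi(c):=\delta(0,c)$. Then $\Phi$ is increasing and
$$\delta(c,d)=\Phi(c+d)-\Phi(c),\qquad \Phi(c)\le6(1+\ln N)\ \text{ if }c_0+c_1\le N.\tag{3}$$

**A Norm.** If $f(c+(x,y))=\sum f_{ij}x^iy^j$, let
$$\|f\|_{c,\tau}:=\sum|f_{ij}|\,\tau^{i+j}.$$
Let $Tf$ be the truncation of this series to total degree $r$. The triangle inequality and the binomial theorem give three properties.

- **(N1)** $\|fg\|_{c,\tau}\le\|f\|_{c,\tau}\|g\|_{c,\tau}$.
- **(N2)** If $|c'-c|+\tau'\le\tau$, then $|f(c')|\le\|f\|_{c',\tau'}\le\|f\|_{c,\tau}$.
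- **(N3)** $\|Tf\|_{c,\tau}\le\|f\|_{c,\tau}$ and $\|f-Tf\|_{c,\tau}\le2^{-r-1}\|f\|_{c,2\tau}$.

**Lemma 1.** *Let $c,c',m$ be counts, and let $\varphi$ be a non-negative linear combination of functions $R_d$ with $d\le m$. Suppose $\tau\,\delta(c,m)\le\frac12$. Then:*

*(a) $\|\varphi\|_{c,\tau}\le e\,\varphi(c)$.*

*(b) If $|c'-c|\le\tau$, then $\varphi(c)\le e\,\varphi(c')$.*

*(c) If $|c'-c|\,\delta(c,m)\le\lambda$, then $\delta(c,m)\le(1+\lambda)\,\delta(c',m)$.*

*Proof.* By (2), $R_d(c+(x,y))/R_d(c)$ is a product of factors $(1+\xi)^{\pm1}$. Each $\xi$ is one of
$$\frac{x}{c_0+i+\frac12},\qquad\frac{y}{c_1+i+\frac12},\qquad\frac{x+y}{c_0+c_1+i+1}.$$
The norms of these $\xi$ sum to $\tau\delta(c,d)\le\frac12$. Each factor has norm at most $(1-\|\xi\|)^{-1}\le e^{2\|\xi\|}$. By (N1),
$$\|R_d\|_{c,\tau}\le eR_d(c),\qquad\|1/R_d\|_{c,\tau}\le e/R_d(c).$$
The first bound gives (a). The second, with (N2), gives $R_d(c)\le eR_d(c')$ and hence (b).

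For (c), each term of $\delta(c,m)$, multiplied by $|c'-c|$, is at most $\lambda$. So replacing $c$ by $c'$ multiplies each denominator by at most $1+\lambda$. ∎

**Computing the Expansions.** For each dyadic interval $I$ of indices, store the series
$$\prod_{i\in I}(i+\tfrac12+x)\qquad\text{and}\qquad\prod_{i\in I}(i+1+x)^{-1}$$
up to degree $r$. The entry for $I$ is computed from those of its two halves when the number of observations first exceeds $\max I$. This costs $O(r^2\log N)$ per update.

Any interval is a disjoint union of $O(\log N)$ dyadic ones. So in $O(r^2\log N)$ operations we obtain $R_d(c+(x,y))$ as a product of three truncated series, in $x$, in $y$ and in $x+y$. Their constant and linear terms also give $R_d(c)$ and $\delta(c,d)$, and $P(d)=R_d(0)$.

The coefficients of the first kind of series are non-negative, and those of the second alternate in sign. No cancellation occurs in computing any of the three series.

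## 4 Decomposing the Tree

We now split the tree into nested pieces and describe each piece by one function and one number.

**Clusters.** Add an extra vertex $\top$ above the root, and identify each node with the edge to its parent. A *boundary vertex* of a connected set of edges is a vertex of that set which equals $\top$ or meets an edge outside the set. A *cluster* is a non-empty connected set of edges with at most two boundary vertices.

A *hierarchy* is a binary tree of clusters. Its leaves are the single edges and its root is the whole tree. Each internal cluster is the union of its two *parts*, which share exactly one vertex. There are fewer than $2N$ clusters.

We use the following result on top trees, with $\top$ as the exposed vertex.

**Fact 1** (Alstrup, Holm, de Lichtenberg and Thorup [1]). *A hierarchy of height at most $H=O(\log N)$ can be maintained deterministically under edge insertions and deletions. A constant number of such changes takes $O(\log N)$ worst-case time and creates and destroys $O(\log N)$ clusters. The other clusters keep their edges, boundaries and sub-hierarchies.*

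The highest vertex of a cluster $C$, its *top*, is always a boundary vertex. If there is a second boundary vertex, we call it the *bottom* and call $C$ *open*. Otherwise $C$ is *closed*.

The *hole* of an open cluster consists of those children of its bottom whose edges lie outside $C$, together with their subtrees. We associate four quantities with a cluster:

- $m(C)$, the sum of $m(v)$ over the nodes whose edges lie in $C$;
- $c(C)$, the total count in the hole;
- $q(C)$, the product of the values of the roots of the subtrees in the hole;
- $\operatorname{out}(C)$, the product of $Q(u)$ over those children $u$ of the top whose edges lie in $C$.

For closed clusters we set $c(C)=0$ and $q(C)=1$.

**Lemma 2.** *Each cluster has a function $\varphi_C$ and a number $B_C\ge0$ such that, with $c=c(C)$ and $q=q(C)$,*
$$\operatorname{out}(C)=P(c)\,\varphi_C(c)+B_C\,q.\tag{4}$$
*They depend only on $C$, its boundary, and the weights and observations of its nodes. The function $\varphi_C$ is a non-negative combination of functions $R_d$ with $d\le m(C)$, and it is zero if $C$ is closed.*

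*Proof.* We use induction on the hierarchy. For the single edge of a node $v$, Equation (1) gives
$$\varphi=\alpha_vR_{m(v)},\qquad B=\beta_v.\tag{5}$$

Otherwise $C$ has parts $C_1,C_2$, whose quantities we mark with subscripts. Their shared vertex $z$ is a boundary vertex of both. It cannot be the bottom of both, since its parent edge would then lie in both. Two cases remain.

*Case 1: $z$ is the top of both parts.* At least one part is closed, since otherwise $C$ would have three boundary vertices. Say it is $C_2$. Then $C_1$ has the same $(c,q)$ as $C$, and
$$\varphi=B_2\varphi_1,\qquad B=B_1B_2.\tag{6}$$

*Case 2: $z$ is the bottom of $C_1$ and the top of $C_2$.* If $C_2$ is open, then $z$ is not a boundary vertex of $C$, and $C_2$ has the same hole as $C$. If $C_2$ is closed, then the hole of $C$, if any, hangs from $z$. In both situations the hole of $C_1$ consists of $C_2$ and the hole of $C$, and
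$$c(C_1)=c+m_2,\qquad q(C_1)=P(c)\varphi_2(c)+B_2q.\tag{7}$$
Substituting into (4) for $C_1$ gives
$$\varphi(\cdot)=R_{m_2}(\cdot)\,\varphi_1(\cdot+m_2)+B_1\varphi_2(\cdot),\qquad B=B_1B_2.\tag{8}$$
This has the required form, because $R_{m_2}(c)R_d(c+m_2)=R_{d+m_2}(c)$.

Finally, if $C$ is closed, we replace the pair $(\varphi,B)$ just obtained by
$$(0,\ \varphi(0)+B).\tag{9}$$
This preserves (4), since $c=0$ and $q=1$. ∎

**Widths.** An observation in the hole of $C$ leaves $\varphi_C$ unchanged, but moves the point at which it is evaluated. By Lemma 1, the relevant scale for such moves is the reciprocal of the *width*
$$w(C):=\tfrac1N+\delta(c(C),m(C)).$$
By (3), an open part of an open cluster has width at most that of the cluster. In Case 2 we also have $\delta(c,m_2)\le w(C)$.

A node can lie in the holes of linearly many clusters. The next lemma shows that their total width is nevertheless small.

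**Lemma 3.** *For every node $v$, the clusters whose holes contain $v$ have total width at most*
$$W_0:=2+6(H+1)(1+\ln N).$$

*Proof.* Consider those at one fixed depth of the hierarchy. They share no edges, and the top-to-bottom path of each is a piece of the path from $\top$ to $v$. List them from lowest to highest as $C^1,C^2,\dots$.

Both $C^i$ and its hole lie in the hole of $C^{i+1}$. Hence
$$c(C^i)+m(C^i)\le c(C^{i+1}).$$
By (3), the terms $\delta(c(C^i),m(C^i))$ therefore sum to at most $6(1+\ln N)$. There are at most $H+1$ depths, and the terms $1/N$ contribute less than $2$ in total. ∎

## 5 Keeping the Expansions Fresh

Each open cluster will store an expansion of $\varphi_C$ about some earlier value of $c(C)$. This section shows how to keep all of these centres close to the current values.

**Loads and Resets.** An open cluster has a *centre* $\hat c_C$. Write $\hat w_C:=\frac1N+\delta(\hat c_C,m(C))$. The cluster also stores a power of two $\omega_C\in[\hat w_C,4\hat w_C]$. Its *load* is
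$$\omega_C\,|c(C)-\hat c_C|.$$
To *reset* the cluster is to set $\hat c_C:=c(C)$ and recompute $\omega_C$. This makes its load zero and affects no other load.

Taking $H\ge1$, we fix the parameters
$$\lambda:=\frac1{16H},\quad J:=\lceil\log_22N\rceil+2,\quad\Delta:=\frac\lambda J,\quad W:=5W_0,\quad p:=\Big\lceil\frac{2W}\Delta\Big\rceil.$$
Note that $p=O(\log^4N)$. The *level* of an open cluster is $\min(J,\lfloor\text{load}/\Delta\rfloor)$.

**Pseudocode.** The complete update procedure follows. Line 4 is described in Section 6.

> **Algorithm 1** Update
>
> 1. Apply the update to the tree and the hierarchy. Call a cluster *changed* if it is new or contains a node whose weights or observations were modified. Recompute $m(C)$ for these $O(\log N)$ clusters.
> 2. Reset every changed open cluster.
> 3. Repeat $p$ times: if some cluster has positive level, reset one of maximum level.
> 4. Rebuild all changed or reset clusters, in order of increasing height.

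Line 3 is the familiar rule of emptying the fullest cup, as used by Dietz and Sleator [8]. We prove the version we need.

**Lemma 4.** *After Line 3 of every update, all loads are less than $\lambda$.*

*Proof.* Fix an update and assume the claim for all earlier ones.

Consider Line 1 of this or any earlier update. The hole count of an unchanged cluster moves only if an observation is added or removed in its hole, and then it moves by one. Its load then rises by at most $\omega_C$. By Lemma 1(c), $\omega_C\le4(1+\lambda)w(C)\le5w(C)$, with the width taken before the update. By Lemma 3, the increases in load over Lines 1 and 2 total at most $W$.

For $1\le j\le J$, let $\ell_j$ be the length of the longest run of consecutive updates, ending with the present one, after each of which some load is at least $j\Delta$. Just before this run, all loads were below $j\Delta$. Resets never raise a load. So during this run, Line 3 always performs $p$ resets, each on a cluster with load at least $j\Delta$.

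Take $j=1$. The total load was at most $2N\Delta$ before the run, so
$$p\Delta\ell_1\le2N\Delta+W\ell_1.$$
Since $p\Delta\ge2W$ and $\Delta\le W$, we get $\ell_1\le2N$.

Now take $j<J$ and consider the excess $\sum_C\max(0,\text{load}(C)-j\Delta)$. It is zero before the last $\ell_j$ updates, and rises by at most $W$ in each. It falls by at least $\Delta$ at each reset in Line 3 of the last $\ell_{j+1}\le\ell_j$ updates. Hence
$$p\Delta\ell_{j+1}\le W\ell_j,$$
and so $\ell_{j+1}\le\ell_j/2$.

It follows that $\ell_J\le2N\cdot2^{1-J}<1$. Thus no load reaches $J\Delta=\lambda$. ∎

**Finding the Most Loaded Cluster.** Too many loads change in one update for us to store them individually. We store the ranges of hole counts on which they stay small.

**Lemma 5.** *Lines 1–3 can be implemented with $O(HJ+r^2\log N)$ operations per changed or reset cluster.*

*Proof.* By Case 1 and (7), the hole count of an open part of $C$ is $c(C)$ or $c(C)+m_2$. So any hole count can be found by descending from the root of the hierarchy in $O(H)$ steps.

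For each open $C$ and $1\le j\le J$, store the set of integer values of $c(C)$ for which every load in the sub-hierarchy of $C$ would be below $j\Delta$. For closed $C$, store one bit saying whether this holds.

The condition on $C$'s own load defines a square. Each part contributes either a translate of its own set or a condition independent of $c(C)$. By induction, each stored set is an axis-parallel rectangle, possibly empty. All $J$ rectangles or bits are computed from those of the parts in $O(J)$ steps.

This information does not depend on the current contents of the hole. It therefore needs recomputing only at changed or reset clusters and their ancestors.

The bits at the root give the maximum level $j$. If $j>0$, we find a cluster of that level by descending along violated conditions. Finally, a new $\omega_C$ comes from the tables of Section 3. ∎

## 6 Putting the Pieces Together

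**Rebuilding a Cluster.** Each cluster stores an approximation $\tilde B_C$. Each open cluster also stores a polynomial $\tilde\varphi_C$ of total degree at most $r$, expanded about $\hat c_C$.

To *rebuild* an open cluster, re-expand the polynomials of its open parts about their current hole counts. Then apply (5), (6) or (8), truncating to degree $r$. For a closed cluster, (9) needs only the constant term, so it suffices to evaluate the polynomial of its open part, if there is one.

Re-expansion takes $O(r^3)$ operations. So does multiplication by a series in $x$, in $y$ or in $x+y$, using Horner's rule. A rebuild therefore costs $O(r^3+r^2\log N)$.

**Accuracy.** For $0\le h\le H$, set
$$\eta_h:=\frac{10^{h-H}\,\varepsilon}{10(H+1)},\qquad r:=\lceil\log_2(1/\eta_0)\rceil+2=O(\log(N/\varepsilon)).$$
For the analysis, give an open cluster of height $h$ the radius
$$\tau_C:=\frac{\kappa_h}{\hat w_C},\qquad\kappa_h:=\tfrac14-2\lambda h\in[\tfrac18,\tfrac14].$$

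**Lemma 6.** *With mantissas of $O(\log(N/\varepsilon))$ bits, every cluster of height $h$ satisfies, after each update,*
$$|\tilde B_C-B_C|\le\eta_hB_C\quad\text{and, if open,}\quad\|\tilde\varphi_C-\varphi_C\|_{\hat c_C,\tau_C}\le\eta_h\,\varphi_C(\hat c_C).\tag{10}$$

*Proof.* If a cluster is not rebuilt, nothing in (10) changes. So consider a rebuild of $C$, first in exact arithmetic. Its parts satisfy (10) with $\eta:=\eta_{h-1}$, because of the order of Line 4. Their loads are below $\lambda$ by Lemma 4.

Suppose $C$ is open. Write $c=\hat c_C=c(C)$ and $\tau=\tau_C=\kappa_h/w(C)$.

*Truncation.* Since $2\tau w(C)\le\frac12$, Lemma 1(a) and (N3) give
$$\|\varphi_C-T\varphi_C\|_{c,\tau}\le2^{-r-1}e\,\varphi_C(c)\le\tfrac12\eta_0\,\varphi_C(c).$$
For a single edge, this is the only error.

*Re-expansion.* Let $C_i$ be an open part, with current hole count $c_i$. By Lemma 1(c), $\hat w_i\le(1+\lambda)w(C_i)\le(1+\lambda)w(C)$. Therefore
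$$\tau+|c_i-\hat c_i|\le\frac{\kappa_h(1+\lambda)+\lambda}{\hat w_i}\le\frac{\kappa_{h-1}}{\hat w_i}\le\tau_i.$$
By (N2) and Lemma 1(b),
$$\|\tilde\varphi_i-\varphi_i\|_{c_i,\tau}\le\eta\,\varphi_i(\hat c_i)\le e\eta\,\varphi_i(c_i).\tag{11}$$

*Combination.* Consider (8). By (N1), Lemma 1(a) and (11), the error in its first term has norm at most
$$e^2\eta\,R_{m_2}(c)\,\varphi_1(c+m_2).$$
The error in its second term has norm at most
$$|\tilde B_1-B_1|\,\|\varphi_2\|_{c,\tau}+\tilde B_1\|\tilde\varphi_2-\varphi_2\|_{c,\tau}\le3e\eta\,B_1\varphi_2(c).$$
Together these are at most $9\eta\,\varphi_C(c)$, and truncation does not increase this error. Formula (6) is handled like the second term. The total error in exact arithmetic is thus at most $(9\eta+\frac12\eta_0)\varphi_C(c)$.

*Scalars and closed clusters.* The product $\tilde B_1\tilde B_2$ has relative error at most $3\eta$. For any open part we have $|c_i-\hat c_i|\le\lambda/\hat w_i\le\tau_i$. As in (11), the value $\tilde\varphi_i(c_i)$ therefore has relative error at most $e\eta$. Formula (9) adds non-negative terms, so its relative error is at most $3\eta$.

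*Rounding.* Let $u$ be the unit roundoff. Each computed coefficient is a sum of products. Each product passes through at most $M=O(Nr^2)$ roundings, including those in the tables. For small $Mu$, the rounding error is at most $2Mu$ times the result of the same computation with every input replaced by its absolute value.

The bounds (N1) and (N2), and the factorwise bound in Lemma 1, were obtained by taking absolute values. They therefore apply to that computation too. Also,
$$\|\tilde\varphi_i\|_{\hat c_i,\tau_i}\le(e+1)\varphi_i(\hat c_i)\le e(e+1)\varphi_i(c_i).$$
So the rounding error has norm $O(Mu)\,\varphi_C(c)$, and for scalars it is $O(Mu)\,B_C$. Choose $u$ to be a small enough constant times $\eta_0/M$. Then rounding contributes relative error at most $\frac12\eta_0$, and $\log(1/u)=O(\log(N/\varepsilon))$.

The total relative error is at most $\eta_0$ for $h=0$, and at most $9\eta+\eta_0\le\eta_h$ otherwise. ∎

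In particular, errors do not accumulate over time. They depend only on the height in the hierarchy.

**Theorem 1.** *A weighted tree can be maintained deterministically so that every update and every query takes $O(\log^4N\,\log^3(N/\varepsilon))$ operations in the worst case. The structure stores $O(N\log^2(N/\varepsilon))$ numbers.*

*Proof.* An update changes or resets $O(\log^4N)$ clusters. By Lemma 5 and the cost of a rebuild, each takes $O(\log^3(N/\varepsilon))$ operations. Each cluster stores $O(r^2+J)$ numbers, and the tables store $O(Nr)$.

To answer a query at $v$, descend the hierarchy from its root to the single edge of $v$. Along the way, compute $c(C)$ exactly and $q(C)$ approximately, using Case 1 and (7). At the single edge, (4) gives $Q(v)$.

By Lemmas 4 and 6, every required value $\varphi_C(c(C))$ is available with relative error at most $e\eta_H$, plus rounding. Each of the at most $H+1$ steps adds and multiplies non-negative numbers, and contributes a factor within $1\pm5\eta_H$. The final relative error is at most $e^{\varepsilon/2}-1\le\varepsilon$. ∎

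**The Agent's Mixture.** Let $y_1\dots y_t$ be the history in bits. Fix a period $L$, and say that position $i$ has *type* $i\bmod L$. Each type $j$ has a depth limit $D_j\le\infty$. Some positions are *active*, meaning that they count as observations. All positions serve as context.

For a binary string $s$, let $c(j,s)$ count the bits at active positions of type $j$ that are immediately preceded by $s$. Define
$$P_w(j,s):=\begin{cases}P(c(j,s))&\text{if $s$ has length $D_j$ or }c(j,s)=0,\\[2pt]\frac12P(c(j,s))+\frac12\chi(j,s)P_w(j,0s)P_w(j,1s)&\text{otherwise.}\end{cases}\tag{12}$$
Here $\chi(j,s)=\frac12$ if $s$ is the entire past of an active position of type $j$, and $\chi(j,s)=1$ otherwise. This is Willems's treatment of the unknown past [18]. The factor is always $1$ if the depths are finite and a long enough initial segment is inactive.

The mixture probability is $\Upsilon:=\prod_jP_w(j,\text{empty string})$. The conditional probability of an active bit is the ratio of $\Upsilon$ after and before it is appended.

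With $L=1$ and all positions active, this is CTW. Making the action bits inactive gives Action-Conditional CTW. Taking, in addition, $L$ to be the number of bits in a cycle gives FAC-CTW.

To locate contexts quickly we use one further published result.

**Fact 2** (Amir et al. [2]). *The suffix tree of a text of length at most $n$ over an ordered alphabet can be maintained in $O(\log n)$ worst-case time per symbol added to the front of the text.*

**Theorem 2.** *Fix any $L$ and any depths $D_j\le\infty$. For histories of at most $N$ bits, each of the following takes $O(\log^4N\,\log^3(N/\varepsilon))$ operations in the worst case:*

1. *appending a bit, or removing the last bit;*
2. *activating or deactivating any position;*
3. *computing $\Upsilon$, or the conditional probability of the next bit, to relative error $\varepsilon$.*

*Proof.* Let $\#_i$ be a marker symbol that records $i\bmod L$, and let $\dashv$ be an end symbol. Maintain the suffix tree of
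$$\#_t\,y_{t-1}\,\#_{t-1}\cdots y_1\,\#_1\dashv.$$
If position $i$ is active, attach the observation $y_i$ to the leaf of the suffix that starts at $\#_i$.

Suffixes that begin with the same marker have the same markers at the same offsets. So the subtree below the marker of type $j$ is the path-compressed tree of the contexts of that type. An internal node $v$ there has odd string depth $2d(v)+1$ and represents a context of length $d(v)$.

Give the root $d=-1$ and weights $(\alpha,\beta)=(0,1)$. For an internal node $v$ below the marker of type $j$, with parent $v'$ and $d(v)<D_j$, put
$$\beta_v:=2^{-(d(v)-d(v'))},\qquad\alpha_v:=1-\beta_v.$$
Give all other nodes the weights $(1,0)$.

We claim that $Q(v)$ equals $P_w$ at the shortest context on the edge above $v$, whenever that context has length at most $D_j$. The claim follows by induction from the leaves:

- A leaf edge carries at most one observation, so $P_w=P$ along it. An edge labelled only $\dashv$ carries no context, and its leaf has value $\chi$.
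- If $v$ is internal and $d(v)\ge D_j$, then all contexts on the edge have the same count, and the recursion stops on the edge. Again $P_w=P$.
- Otherwise the $d(v)-d(v')$ contexts on the edge have the same count, and only the last one branches. Unrolling (12) along the edge gives (1).

Children of the root that do not begin with a marker have value $1$. Hence the value of the root is $\Upsilon$. Rounding the weights with unit roundoff $u$ changes it by a factor $(1\pm u)^{O(N)}$, which is negligible at our precision.

Appending a bit adds at most two symbols to the text. Each adds one leaf, subdivides at most one edge, and changes $O(1)$ weights. To remove the bit, reverse these updates and restore the suffix tree from a log of its memory writes. Activation and deactivation are single updates. A conditional probability is obtained by querying, appending, querying and removing.

Each task is therefore $O(1)$ operations on a weighted tree of size $O(N)$. Theorem 1, applied with accuracy $\varepsilon/10$, and Fact 2 give the bound. ∎

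The second operation lets the agent drop any past observation, for example to learn from a sliding window.

**Exact Sampling.** The remaining error can be removed from the agent's behaviour by the standard method of lazy comparison [7].

**Corollary 1.** *The next bit can be sampled from exactly its conditional distribution under $\Upsilon$ in expected time $O(\log^7N)$. Hence ρUCT with FAC-CTW of unbounded depth needs expected time $O(L\log^7N)$ to generate and later undo each simulated cycle, with no change in the distribution of its output.*

*Proof.* The probability $\theta$ of a one can be computed from (12) in exact rational arithmetic in time $O(N^a)$, for some constant $a$. Take $\varepsilon=N^{-a}$, and use Theorem 2 to find $\tilde\theta$ within $\varepsilon$ of $\theta$.

Draw the first $\lceil\log_2(1/\varepsilon)\rceil$ bits of a uniform $U\in[0,1]$. Except with probability at most $4\varepsilon$, these bits and $\tilde\theta$ decide whether $U<\theta$. In the remaining case, compute $\theta$ exactly and draw further bits until the comparison is decided. Output one if and only if $U<\theta$.

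The exceptional case adds $O(1)$ expected time. ∎

## 7 Large Alphabets

FAC-CTW predicts a percept one bit at a time. An alternative considered in [17] is to keep an estimator over the whole percept space at each node. We now show that Theorem 1 depends on the first choice.

The *online matrix-vector (OMv) conjecture* [11] concerns the following task. A Boolean $k\times k$ matrix is given, followed by $k$ Boolean vectors. Each Boolean product must be output before the next vector arrives. The conjecture says that for no $\gamma>0$ can this be done in total time $O(k^{3-\gamma})$, even with error probability $1/3$.

**Theorem 3.** *In Definition 1, replace $P$ by the Dirichlet$(\frac12,\dots,\frac12)$ estimator on $k$ symbols. Take $N=k^2+1$ and $\varepsilon=1/(20k^2)$. Under the OMv conjecture, for no $\gamma\in(0,1)$ can all operations be supported in amortised time $O(k^{1-\gamma})$.*

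*Proof.* Given a matrix $A$, build a path $v_1,\dots,v_k$ with root $v_1$. Attach one observation of symbol $\sigma$ to $v_i$ whenever $A_{i\sigma}=1$. The subtree of $v_i$ then contains $S_{i\sigma}:=\sum_{l\ge i}A_{l\sigma}$ copies of $\sigma$.

Let $n_i$ be the total count in that subtree and $P_i$ its estimated probability. All these numbers can be computed in $O(k^2)$ floating-point operations. Put $\beta_{v_i}=1$ for $i<k$ and $\beta_{v_k}=0$, so that
$$Q(v_1)=\sum_i\alpha_{v_i}P(c(v_i)).$$

Given $x\in\{0,1\}^k$, let $x_0:=0$ and $z_i:=1+x_i-x_{i-1}\in\{0,1,2\}$. Set
$$\alpha_{v_i}:=z_i(n_i+k/2)/P_i,$$
to relative error $\varepsilon$.

For each $\sigma$, add an observation of $\sigma$ at $v_k$, query the root, and remove the observation. The addition multiplies $P_i$ by $(S_{i\sigma}+\frac12)/(n_i+k/2)$. With exact weights, the root's value would be
$$\sum_iz_i\big(S_{i\sigma}+\tfrac12\big)=\sum_lx_lA_{l\sigma}+\sum_iS_{i\sigma}+\tfrac12\sum_iz_i.$$
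This is at most $3k^2$, so the answer has absolute error below $\frac12$. The last two sums are known, and rounding recovers the integer $(A^{\mathsf T}x)_\sigma$.

Processing all $k$ vectors takes $O(k^2)$ operations, including the construction. The total time would be $O(k^{3-\gamma})$. ∎

## 8 Discussion

**Related Work.** CTW is due to Willems, Shtarkov and Tjalkens [19]. The closest earlier work is Willems's extension to unbounded depth [18], from which we take path compression and the treatment of the unknown past. Helmbold and Schapire [10] weight the prunings of a general decision tree. These algorithms, and the later Bayesian treatment in [13], process an observation by visiting its whole path. Recent agents built on CTW still fix a depth in advance [12].

A separate line of work obtains speed by changing the code or the predictor. Rissanen [16] updates a context model in batches. Baron and Bresler [4] and Martín, Seroussi and Weinberger [15] give linear-time codes that select one tree after reading the data. Kosoy [14] and Avnery [3] give fast predictors with mistake bounds on repetitive sequences. None of these evaluates the CTW mixture.

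Composing affine maps over a balanced decomposition is standard for dynamic expression trees [5] and for inference in tree-shaped networks [6]. Those methods would suffice if the KT prior were replaced by a fixed finite grid, at a cost proportional to the size of the grid. They do not directly handle KT itself, whose posterior narrows as data accumulates.

Storing and translating truncated expansions over a hierarchy is the idea of the fast multipole method [9]. The new ingredients here are the normalisation in (4) and the telescoping bound of Lemma 3, which together limit how quickly the expansions expire.

**Limitations.** Our bounds are asymptotic. We have not implemented the algorithm, and the ordinary path update should be much faster at the depths used in [17].

Theorem 1 also covers the predicate-based context trees proposed in [17], but only once the node for an observation has been located. It does not reduce the cost of evaluating the predicates.

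Theorem 3 is conditional and uses freely adjustable weights. It does not settle the case of multi-alphabet CTW with its standard prior on a single sequence.

## 9 Conclusion

The cost of Bayesian updating in a binary context tree mixture need not depend on the depth of the tree. The mixture can be evaluated to any inverse-polynomial accuracy, under arbitrary additions and removals of data, in polylogarithmic worst-case time per operation. The MC-AIXI agent can therefore drop its depth limit and still sample exactly from its model, at an expected cost per bit that is polylogarithmic in its lifetime. Reducing the exponent far enough for practical use remains open.
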